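\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\unif}{p_{\rm unif}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Importance Sampling for Least-Squares SGD\\ at the Cost of One Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of stochastic gradient descent (SGD) on a consistent least-squares problem depends on how the data points are sampled. Gradient-based and greedy rules need all residuals in every iteration. The best fixed distribution solves a covering semidefinite program, which is commonly considered harder than the original problem. Consider $n$ data points in dimension $d$, and let $1-1/K$ be the best contraction factor of a fixed distribution. We show that
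(i) a distribution within a factor $1-\eps$ of this optimum can be computed in time $\tO(nd+d\sqrt{nK})$, which up to logarithms is at most the cost of reading the data and running optimally sampled SGD once;
(ii) from the worst starting point, no adaptive rule without overrelaxation halves the error more than $O(\log n)$ times faster than this distribution; and
(iii) the linear system itself can be solved in the same time.
In particular, E-optimal design on dense data takes nearly linear time whenever $K=O(n)$. The algorithm rests on safe bounds on importance weights, which we maintain in amortized time $\tO(d)$ per iteration.
\end{abstract}

\section{Introduction}

Stochastic methods save work by touching one data point or one coordinate at a time, and their efficiency depends on the rule that selects it. The basic test case is a least-squares problem that can be fitted exactly. There SGD is the randomized Kaczmarz method~\cite{SV,NSW}. Coordinate descent (CD) on a strongly convex quadratic corresponds to a square data matrix.

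The classical \emph{fixed} distributions use only the norms of the data points~\cite{SV,NSW}. \emph{Adaptive} rules also use the current iterate. They pick the largest residual~\cite{Nutini15,Nutini16}, or sample according to the component gradients~\cite{ZZ,Steinerberger,GMMN}. Stich, Raj and Jaggi~\cite{SRJ} showed that gradient-based sampling can make $n$ times more progress per step than the classical choice. To avoid computing all gradients, they proposed to sample from safe lower and upper bounds. Their rule costs $O(n\log n)$ per iteration and its guarantee is never worse than the classical one, but it need not be better. This leaves open how much a selection rule can gain on a given data set, and whether that gain is available at negligible cost.

Even the best \emph{fixed} distribution has been out of reach. It is the solution of a semidefinite program (SDP)~\cite{DSP,GR}, known in statistics as E-optimal design~\cite{Pukelsheim}. Gower et al.~\cite{GMMN} turn to adaptive rules after remarking that this SDP is often harder than the linear system. The standard matrix multiplicative weights method~\cite{AK} takes $\tO(K)$ rounds, each of which reads all the data, and $K\ge d$. Width-independent solvers exist for packing SDPs~\cite{ALO}, but this program is of covering type. Jambulapati et al.~\cite{JLMSST} list such solvers for covering SDPs as an open problem. They optimize the ordinary condition number over row scalings, and treat averaged condition numbers assuming a conjectured solver. To our knowledge, no nearly linear time algorithm was known even for $K=O(d)$.

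\paragraph{Our contributions.} We answer both questions, up to logarithmic factors, for consistent least squares with dense data. Specifically, we
\begin{enumerate}[(1)]
\item show that adaptive selection gains at most a factor $O(\log n)$ over the best fixed distribution in the worst-case halving time of SGD, and at most a constant in CD (Section~\ref{sec:full});
\item compute a near-optimal fixed distribution in time $\tO(nd+d\sqrt{nK})$, which is our main result (Section~\ref{sec:main});
\item give the subroutine behind this bound, an accelerated method that draws exact adaptive importance samples from safe bounds at polylogarithmic amortized overhead (Section~\ref{sec:safe}).
\end{enumerate}

\paragraph{Notation.} The matrix $A\in\R^{n\times d}$, $n\ge2$, has rank $d$ and rows $a_i^\top$ with $\norm{a_i}=1$. For a consistent system this normalization loses no generality. Apart from Corollary~\ref{cor:solve}(i), Sections~\ref{sec:main} and~\ref{sec:safe} use only $\norm{a_i}\le1$. We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, $\Delta^n$ for the probability simplex, $\unif$ for the uniform distribution, and $\KL$ for relative entropy. For $w\in\R^n_{\ge0}$ let
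\[
H(w):=\sum_{i=1}^n w_ia_ia_i^\top,\qquad M(w):=(I+H(w))^{-1}.
\]
A $\gamma$-minimizer is a point whose value exceeds the minimum by at most $\gamma$. Time counts operations on real numbers, including elementary functions and uniform or Gaussian random draws. The symbol $\tO$ hides factors polynomial in $1/\eps$ and $\log(nK/\delta)$, where $\delta$ is the failure probability. We use the standard Gaussian sketching bound: if $F$ is fixed and $G$ has $m$ columns with independent $N(0,1/m)$ entries, then
\begin{equation}\label{eq:jl}
\Pr\Big[\big|\norm{FG}^2-\norm{F}^2\big|>\gamma\norm{F}^2\Big]\le2e^{-m\gamma^2/8},\qquad 0<\gamma<1.
\end{equation}

\section{Fixed and Adaptive Sampling with Full Information}\label{sec:full}

In this section we identify the best fixed distribution as the benchmark for all selection rules. We minimize $\frac1n\sum_i f_i(x)$ with $f_i(x)=\frac12(a_i^\top x-b_i)^2$ and $b=Ax^\star$. An SGD step has the form
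\begin{equation}\label{eq:step}
x_{t+1}=x_t-\eta_ta_{i_t}.
\end{equation}
We denote the error by $e_t=x_t-x^\star$ and the residual by $r_t=Ae_t$.

\subsection{SGD with Fixed Sampling}

If $i_t\sim p$ and $\eta_t=[r_t]_{i_t}$, then
\begin{equation}\label{eq:fixed}
\E\big[\norm{e_{t+1}}^2\mid x_t\big]=\norm{e_t}^2-e_t^\top H(p)e_t\le\big(1-\lmin(H(p))\big)\norm{e_t}^2 .
\end{equation}
The best contraction factor is thus $1-1/K$, where
\begin{equation}\label{eq:K}
K:=\Big(\max_{p\in\Delta^n}\lmin(H(p))\Big)^{-1}=\min\big\{\norm{w}_1: w\ge0,\ H(w)\succeq I\big\}.
\end{equation}
Taking traces gives $K\ge d$. The gain over the classical distribution, which here is $\unif$, can be of order $n$.

\begin{example}
Let $d\ge2$, and let the first $n-1$ rows be copies of the first $d-1$ standard basis vectors, each occurring at least once. Let $a_n=(\sqrt{1-1/n},0,\dots,0,\sqrt{1/n})^\top$. Then $\lmin(H(\unif))\le n^{-2}$. Weight $2n$ on $a_n$ and on the first basis vector, and weight $1$ on the other basis vectors, shows that $K\le5n$.
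\end{example}

\subsection{SGD and CD with Adaptive Sampling}

We now let $i_t$ and $\eta_t$ depend arbitrarily on $A$, $x^\star$ and the past. We call such a method \emph{admissible} if $\eta_t$ is square integrable and, conditionally on the past,
\begin{equation}\label{eq:adm}
\E[\eta_t^2]\le\E\big[\eta_t[r_t]_{i_t}\big].
\end{equation}
This says that shrinking the step would not reduce the expected squared error.

\begin{example}[Greedy and gradient-based rules]
The step $\eta_t=[r_t]_{i_t}$ is admissible under every selection rule. The unbiased step $\eta_t=\alpha_t[r_t]_{i_t}/[p_t]_{i_t}$ with $i_t\sim p_t$ is admissible if $0\le\alpha_t\le\norm{r_t}^2/\sum_i([r_t]_i^2/[p_t]_i)$, that is, up to the one-step optimal stepsize.
\end{example}

\begin{example}[Coordinate descent]
Let $f(y)$ be a strongly convex quadratic whose Hessian is scaled to unit diagonal, and write the Hessian as $AA^\top$ with $A$ square. For $e=A^\top(y-y^\star)$ we have $\norm{e}^2=2(f(y)-f^\star)$ and $\nabla f(y)=Ae$, and a CD step takes the form~\eqref{eq:step}. The optimal, safe and fixed CD schemes of~\cite{SRJ} are all admissible.
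\end{example}

\begin{theorem}\label{thm:gap}
Let $\Lambda=\pi/2$ if $n=d$, and $\Lambda=2\ln(2n)+2$ otherwise. For every $A$ there is a starting point $x_0\ne x^\star$ from which every admissible method needs $T\ge K/(3\Lambda)$ steps to reach $\E\norm{e_T}^2\le\frac14\norm{e_0}^2$. The best fixed distribution reaches this from every starting point in $\lceil K\ln4\rceil$ steps.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. It uses the classical SDP rounding bounds of~\cite{NRT,Nesterov}.

\paragraph{The remaining gain.} The logarithm cannot be removed. If the rows form a $\frac12$-net of the unit sphere with $n\le5^d$ points, then one greedy step halves the error, while $K\ge d\ge\log_5n$. Note also that the theorem concerns the worst starting point. From special starting points, adaptivity can help more.

\section{Computing the Optimal Sampling}\label{sec:main}

Theorem~\ref{thm:gap} is useful only if~\eqref{eq:K} can be solved cheaply. Our main result shows that it can.

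\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes $A$ and $\eps,\delta\in(0,1)$ as input and, with probability at least $1-\delta$, stops in time $\tO(nd+d\sqrt{nK})$ and returns $p\in\Delta^n$ with
\[
\lmin(H(p))\ge(1-\eps)/K .
\]
The algorithm does not need to know $K$.
\end{theorem}

\subsection{A Regularized Formulation}

The map $w\mapsto M(w)$ is nonincreasing and convex in the semidefinite order, and $0\prec M(w)\preceq I$. For a budget $k>0$, the minimum of $\lmax(M(w))$ over $\norm{w}_1=k$ equals $1/(1+k/K)$. Matrix multiplicative weights reduces this problem to a few problems with an averaged objective
\[
\phi(w):=\Tr[PM(w)],\qquad P\succeq0,\quad\Tr P=1 .
\]
Evaluating $\phi$ involves $d$ linear systems, so we replace $P^{1/2}$ by a sketch with few columns. Here lies the main difficulty. A sketch preserves $\phi(w)$ for each fixed $w$, but promises nothing about weights that were optimized against it.

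We therefore use the sketch only to locate \emph{most of the mass} of a good solution. Assume $\eps\le1/30$ and set
\[
J:=\lceil\log_2n\rceil+1,\qquad\theta:=\frac{\eps}{2J\ln n},\qquad\gamma:=\frac{\eps^2\theta}{4}.
\]
For weights $v\ge0$ that are already chosen and a remaining budget $c>0$, define
\begin{equation}\label{eq:reg}
\phi^\star(v,c):=\min_{p\in\Delta^n}\phi(v+cp),\qquad
p^\circ:=\argmin_{p\in\Delta^n}\big\{\phi(v+cp)+2\theta\KL(p\,\|\,\unif)\big\}.
\end{equation}
To estimate $p^\circ$ we solve a dual problem. Let $h$ be the Huber function, with $h(y)=\frac12\norm{y}^2$ for $\norm{y}\le1$ and $h(y)=\norm{y}-\frac12$ otherwise. For $C,Z\in\R^{d\times m}$ put
\begin{gather}
s_i(Z):=h(\sqrt c\,Z^\top a_i),\qquad p_i(Z):=\frac{e^{s_i(Z)/\theta}}{\sum_je^{s_j(Z)/\theta}},\notag\\
\Psi(Z):=\tfrac12\ip{Z,(I+H(v))Z}-\ip{C,Z}+\theta\ln\Big(\frac1n\sum_{i=1}^ne^{s_i(Z)/\theta}\Big).\label{eq:psi}
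\end{gather}

\begin{lemma}\label{lem:sketch}
Fix $P,v,c$. Let $G\in\R^{d\times m}$ be Gaussian with $m=\lceil72\gamma^{-2}\ln(4n/\delta)\rceil$, and let $C=P^{1/2}G/\norm{P^{1/2}G}$. With probability at least $1-\delta$, every $\gamma$-minimizer $Z$ of $\Psi$ satisfies $\norm{p(Z)-p^\circ}_1\le\eps$.
\end{lemma}

The proof is in Appendix~\ref{app:sketch}. Closeness in $\ell_1$ does not make $p(Z)$ a good solution, because the missing mass may sit on essential rows. However, what is missing can be supplied with a much smaller budget.

\begin{lemma}\label{lem:repair}
If $\hat p\in\Delta^n$ and $\norm{\hat p-p^\circ}_1\le\eps$, then $\phi^\star(v+c\hat p,\eps c)\le\phi^\star(v,c)+\eps/J$.
\end{lemma}
\begin{proof}
Choose $p'\in\Delta^n$ with $\eps p'\ge(p^\circ-\hat p)_+$. Then $v+c\hat p+\eps cp'\ge v+cp^\circ$, so the left-hand side is at most $\phi(v+cp^\circ)$. Since $0\le\KL(\cdot\,\|\,\unif)\le\ln n$, this is at most $\phi^\star(v,c)+2\theta\ln n$.
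\end{proof}

After $J$ such rounds, each with a fresh sketch, the remaining budget is so small that we can give all of it to \emph{every} row.

\subsection{The Algorithm and its Guarantee}

\begin{algorithm}[t]
\caption{Near-optimal fixed sampling}\label{alg:main}
\begin{algorithmic}[1]
\STATE $N:=\lceil\eps^{-2}\ln(2d)\rceil$
\FOR{$k=1,2,4,\dots$}
\FOR{$j=1,\dots,N$}
\STATE Let $P_j\propto\exp\big(\eps\sum_{l<j}M(w^l)\big)$ with $\Tr P_j=1$ \hfill\emph{(never formed)}
\STATE $v:=0$, $c:=k$
\FOR{$J$ rounds}
\STATE Draw a fresh $G$ and compute $C$ for $P=P_j$ as in Lemma~\ref{lem:sketch}\label{line:C}
\STATE Find a $\gamma$-minimizer $Z$ of $\Psi$ \hfill\emph{(Section~\ref{sec:safe})}\label{line:solve}
\STATE $v:=v+c\,p(Z)$, $c:=\eps c$
\ENDFOR
\STATE $w^j:=v+c\mathbf 1$
\ENDFOR
\STATE $w:=\frac1N\sum_jw^j$. If $w$ passes the test, \textbf{return} $p=w/\norm{w}_1$.
\ENDFOR
\end{algorithmic}
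\end{algorithm}

Algorithm~\ref{alg:main} combines these steps. Its final test accepts if $\lmax(M(w))\le0.6$, rejects if $\lmax(M(w))>0.7$, and may answer either way in between. The test and line~\ref{line:C} reduce to $\tO(1)$ ridge regressions with known weights. Appendix~\ref{app:linalg} carries them out, to sufficient accuracy, in time $\tO(nd+d\sqrt{nk})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give the stage with budget $k$ the failure probability $\delta/(2k)$, split evenly among its randomized calls. We assume that all calls succeed.

\emph{One value of $j$.} The inner loop ends with $c=\eps^Jk\le\eps k/n$ and $\norm{v}_1\le k/(1-\eps)$. Hence $\norm{w^j}_1\le(1+3\eps)k$. Since $w^j\ge v+cp$ for all $p\in\Delta^n$, Lemmas~\ref{lem:sketch} and~\ref{lem:repair} give
\[
\Tr[P_jM(w^j)]\le\phi^\star(v,c)\le\phi^\star(0,k)+\eps\le\frac1{1+k/K}+\eps .
\]

\emph{One value of $k$.} For matrices $0\preceq M_j\preceq I$ and $P_j\propto\exp(\eps\sum_{l<j}M_l)$, the matrix multiplicative weights inequality~\cite{AK} reads
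\[
\lmax\Big(\frac1N\sum_jM_j\Big)\le\frac1N\sum_j\Tr[P_jM_j]+\eps+\frac{\ln d}{\eps N}.
\]
Put $x=k/K$. By convexity of $M$,
\begin{equation}\label{eq:stage}
\lmax(M(w))\le\frac1{1+x}+3\eps,\qquad\norm{w}_1\le(1+3\eps)k .
\end{equation}

\emph{Stopping.} If $k\ge K$, then $\lmax(M(w))\le0.6$. So the algorithm stops with $x\le2$. When it stops, $\lmin(H(w))\ge3/7$, so $\norm{w}_1\ge3K/7$ and $x\ge1/3$. For $x\in[1/3,2]$, inverting~\eqref{eq:stage} yields
\[
\lmin(H(w))\ge x-3\eps(1+x)^2\ge(1-16\eps)x .
\]
Thus $\lmin(H(p))\ge(1-19\eps)/K$. Running the algorithm with $\eps/30$ gives the stated accuracy.

\emph{Time.} There are $\tO(1)$ executions of line~\ref{line:solve}, each with $\norm{v}_1+c\le2k\le4K$. By Theorem~\ref{thm:inner} below, each takes time $\tO(nd+d\sqrt{nK})$. Computing $p(Z)$ takes time $O(ndm)$.
\end{proof}

\begin{corollary}\label{cor:solve}
Run the algorithm of Theorem~\ref{thm:main} with $\eps=1/2$, and suppose that it succeeds. For every consistent right-hand side and every $\chi\in(0,1/2)$:
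\begin{enumerate}[(i)]
\item SGD with the returned distribution reaches $\E\norm{e_T}^2\le\chi\norm{e_0}^2$ in $T=\lceil2K\ln(1/\chi)\rceil$ steps;
\item a point with $\norm{x-x^\star}\le\chi\norm{x^\star}$ can be found with probability $1-\delta$ in time $\tO\big((nd+d\sqrt{nK})\log^2(1/\chi)\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is~\eqref{eq:fixed}. For (ii), take the final weights $w$, start at $x=0$ and repeat $x\leftarrow x-M(w)\sum_iw_i(a_i^\top x-b_i)a_i$. This maps the error $e$ to $M(w)e$. The sum has norm at most $\norm{w}_1\norm{e}$. Applying $M(w)$ with relative error $0.1/\norm{w}_1$, as in Appendix~\ref{app:linalg}, therefore contracts the error by $0.8$.
\end{proof}

\paragraph{Efficiency gain.} Since $2d\sqrt{nK}\le nd+dK$, finding the distribution costs no more, up to logarithms, than one pass over the data and one run of SGD with that distribution.

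Part (ii) can also be compared with solvers that produce no distribution. Restarting matrix game algorithms on $\norm{Ax-b}_\infty$ gives time $\tO(nd+n\sqrt{dK})$~\cite{CJST} or $\tO(nd^{2/3}K^{1/3}+dK)$~\cite{CJJS}. Up to logarithms our bound is never larger than these, and at $K=n$ it is smaller by a factor $(n/d)^{1/3}$. If some $H(w)$ has condition number $\kappa$, then $K\le d\kappa$ and we obtain $\tO(nd+d\sqrt{nd\kappa})$, whereas the reweighting method of~\cite{JLMSST} takes $\tO(nd\kappa^{3/2})$ on dense data. For large $K$, sketching with fast matrix multiplication~\cite{NN} remains the faster way to solve the system.

\section{Safe Bounds at Low Amortized Cost}\label{sec:safe}

It remains to minimize $\Psi$. Its gradient weights row $i$ by $p_i(Z)$, so a stochastic method must sample from a distribution that changes in every iteration. Recomputing the distribution costs a pass over the data. Even updating $n$ separate bounds, as in~\cite{SRJ}, is too slow when $n\gg d$.

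\begin{theorem}\label{thm:inner}
Let $\norm{C}\le1$, $0<\theta\ln n\le1/8$, $\gamma\in(0,1]$ and $W:=\max\{n,\norm{v}_1+c\}$. With probability at least $1-\delta$, a $\gamma$-minimizer of $\Psi$ can be computed in time
\[
d\sqrt{nW}\cdot\operatorname{poly}\big(m,1/\theta,1/\gamma,\log(W/\delta)\big).
\]
\end{theorem}

The proof has two parts. A data structure maintains safe bounds at a cost proportional to the length of the path $t\mapsto AY_t$, where $Y_t$ are the query points. An optimization method keeps that path short.

Lazy estimates along a slow path, corrected by rejection sampling, were used by Carmon et al.~\cite{CJJS}. Sketches over the rows were used to detect changing entries in interior point methods~\cite{BLSS}. What we add is a damping step, which lets a first-order method benefit from such row sketches.

\paragraph{A tree of safe bounds.} Arrange the rows as the leaves of a balanced binary tree with $J$ levels, and let $A_\nu$ consist of the rows below node $\nu$. Draw $S\in\R^{m'\times n}$ with independent $N(0,1/m')$ entries and columns $S_i$. Node $\nu$ holds the sketch $R_\nu=\sum_{i\text{ below }\nu}S_ia_i^\top$ and a reference point $Y^\nu$, initially $Y_0=0$. All sketches are built bottom-up in time $O(m'nd)$. For each new point $Y_t$ we call Algorithm~\ref{alg:tree} at the root, with tolerance $\rho:=\theta/\sqrt c$.

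\begin{algorithm}[h]
\caption{Refresh$(\nu,Y)$}\label{alg:tree}
\begin{algorithmic}[1]
\IF{$\norm{R_\nu(Y-Y^\nu)}>\rho/(2J)$}
\STATE $Y^\nu:=Y$ \hfill\emph{(the node is opened)}
\STATE Call Refresh$(\nu',Y)$ for each child $\nu'$ of $\nu$
\ENDIF
\end{algorithmic}
\end{algorithm}

Leaf $i$, with reference point $Y^i$, provides the bounds
\[
\ell_i:=e^{s_i(Y^i)/\theta-1},\qquad u_i:=e^{s_i(Y^i)/\theta+1}.
\]
We call $S$ \emph{accurate up to time $T$} if $\norm{R_\nu(Y_t-Y_{t'})}$ is within a factor $2$ of $\norm{A_\nu(Y_t-Y_{t'})}$ for all nodes $\nu$ and all $t,t'\le T$.

\begin{lemma}\label{lem:tree}
If $S$ is accurate up to time $T$, then $\ell_i\le e^{s_i(Y_t)/\theta}\le u_i$ for all $i$ after the refresh at each time $t\le T$. The total number of openings is
\[
O\Big(\frac{J\sqrt n}{\rho}\sum_{t=1}^T\norm{A(Y_t-Y_{t-1})}\Big).
\]
\end{lemma}
\begin{proof}
Treat $Y_t$ as the reference point of a parent of the root. A node is tested whenever the reference point of its parent changes, and only then. After the test, $\norm{A_\nu(Y^{{\rm parent}(\nu)}-Y^\nu)}\le\rho/J$, whether or not $\nu$ was opened. Summing along the path to leaf $i$ gives $\norm{(Y_t-Y^i)^\top a_i}\le\rho$. Since $h$ is $1$-Lipschitz, $|s_i(Y_t)-s_i(Y^i)|\le\theta$.

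An opening of $\nu$ requires $\norm{A_\nu(Y_t-Y^\nu)}>\rho/(4J)$. So $\nu$ is opened at most $\frac{4J}\rho\sum_t\norm{A_\nu(Y_t-Y_{t-1})}$ times. The nodes at depth $j$ have disjoint sets of rows, and Cauchy--Schwarz gives $\sum_\nu\norm{A_\nu Y}\le2^{j/2}\norm{AY}$ for them. Now sum over $j<J$.
\end{proof}

The tree also stores subtree sums of the $u_i$, so we can draw $i$ with probability proportional to $u_i$ in time $O(J)$. We accept the draw with probability $e^{s_i(Y_t)/\theta}/u_i\ge e^{-2}$ and otherwise repeat. The accepted index has \emph{exactly} the law $p(Y_t)$.

\paragraph{A gradient estimator.} The normalizing constant of $p(Y_t)$ remains unknown. We avoid it by sampling a pair of rows. Write $g_i:=\nabla s_i$. Given points $X$ and $Y$, draw $i\sim p(Y)$, $j\sim p(X)$ and $l\sim v/\norm{v}_1$ independently, and set
\begin{gather}
\xi(Y,X):=(Y-X)+\norm{v}_1a_la_l^\top(Y-X)+\big(g_i(Y)-g_i(X)\big)+\omega_{ij}\big(g_i(X)-g_j(X)\big),\label{eq:xi}\\
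\omega_{ij}:=\tanh\frac{s_i(Y)-s_i(X)-s_j(Y)+s_j(X)}{2\theta}.\notag
\end{gather}
The second term is omitted if $v=0$. Let $D(X,Y):=\Psi(X)-\Psi(Y)-\ip{\nabla\Psi(Y),X-Y}$ and $L:=32W/\theta$.

\begin{lemma}\label{lem:est}
$\E\,\xi(Y,X)=\nabla\Psi(Y)-\nabla\Psi(X)$ and $\E\norm{\xi(Y,X)}^2\le L\,D(X,Y)$.
\end{lemma}

\paragraph{A method with a short path.} Algorithm~\ref{alg:inner} is related to loopless Katyusha~\cite{Katyusha,KHR}, and it queries a running average as in~\cite{Cutkosky}. Averaging makes $Y_t$ move slowly, but $A$ can amplify this movement by a factor $\sqrt n$. The damping term $\zeta_t$ prevents this. It is a uniformly sampled gradient of $\frac{\beta}{2n}\norm{AZ}^2$, evaluated at the fast iterate $Z_t$.

\begin{algorithm}[h]
\caption{Accelerated adaptive sampling with damping}\label{alg:inner}
\begin{algorithmic}[1]
\STATE $\sigma:=1/n$, \ $\tau:=1/\sqrt{nL}$, \ $\beta:=\gamma\min\{c,n\}$, \ $T:=\lceil1/(\tau\gamma)\rceil$, \ $X_0=Y_0=\hat Z_0:=0$
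\FOR{$t=1,\dots,T$}
\STATE $Z_t:=\hat Z_{t-1}-\tau\nabla\Psi(X_{t-1})$ \hfill\emph{(stored full gradient)}
\STATE $Y_t:=(1-\tau-\sigma)Y_{t-1}+\tau Z_t+\sigma X_{t-1}$
\STATE $\xi_t:=\xi(Y_t,X_{t-1})$ \hfill\emph{(adaptive sample)}
\STATE $\zeta_t:=\beta a_{i'}a_{i'}^\top Z_t$ with $i'\sim\unif$ \hfill\emph{(damping)}
\STATE $\hat Z_t:=Z_t-\tau(\xi_t+\zeta_t)$
\STATE $X_t:=Y_{t-1}$ with probability $\sigma+\tau/2$, and $X_t:=X_{t-1}$ otherwise
\ENDFOR
\STATE \textbf{return} $\bar Y:=\frac1T\sum_{t=1}^TY_{t-1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Under the assumptions of Theorem~\ref{thm:inner}, Algorithm~\ref{alg:inner} with exact samples satisfies
\[
\E\,\Psi(\bar Y)-\min\Psi\le7\gamma,\qquad
\E\sum_{t=1}^T\norm{A(Y_t-Y_{t-1})}=O\Big(\frac1\gamma\sqrt{\frac n{\min\{c,n\}}}\Big).
\]
\end{lemma}

Lemmas~\ref{lem:est} and~\ref{lem:inner} are proved in Appendix~\ref{app:inner}.

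\paragraph{Computational complexity.} We can now combine the tree with the method.

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Run Algorithm~\ref{alg:inner} with $\gamma/56$ in place of $\gamma$, and use the tree to sample from $p(Y_t)$. Compare this with an ideal run that receives exact samples and is independent of $S$. Conditionally on $S$, the two runs have the same transition law as long as $S$ is accurate. They can therefore be coupled to agree until accuracy first fails. By~\eqref{eq:jl} and a union bound over the nodes and the pairs of ideal iterates, $m'=O(\log(nT))$ makes the probability of such a failure at most $1/8$.

Up to that time, the expected costs are as follows.
\begin{itemize}
\item There are $T=O(\sqrt{nW/\theta}/\gamma)$ iterations, and $T\ge n$. Each needs one test of the root, at most $e^2$ rejection trials on average, and $O(1)$ operations on $d\times m$ matrices.
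\item The point $X_t$ changes at most $2T/n$ times on average. Each change costs $O(ndm)$, for computing $\nabla\Psi(X_t)$ and a table for sampling from $p(X_t)$.
\item By Lemmas~\ref{lem:tree} and~\ref{lem:inner}, the expected number of openings is
\[
O\Big(\frac{J\sqrt{nc}}{\theta\gamma}\sqrt{\frac n{\min\{c,n\}}}\Big)=O\Big(\frac J{\theta\gamma}\sqrt{nW}\Big).
\]
Each opening causes at most two tests and costs $O(m'dm+J)$.
\end{itemize}
Abort the run if it exceeds eight times the resulting bound. By Markov's inequality, applied to the cost and to the error, a run returns a $\gamma$-minimizer with probability at least $5/8$. Make $O(\log(2/\delta))$ independent runs and keep the output with the smallest value of $\Psi$.
\end{proof}

\section{Conclusion}

For consistent least squares, one fixed distribution captures the worst-case benefit of adaptive sampling up to a logarithmic factor, and that distribution can be found at about the cost of using it. Safe adaptive sampling is the tool that finds it.

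The result has clear limits. The running time is nearly linear in $nd$, not in the number of nonzero entries. The hidden polynomial has high degree, and we make no claim about practical speed. Our bound grows like $\sqrt{K/n}$ for $K>n$, so a fully width-independent covering solver does not follow. It would be interesting to treat sparse data, and to replace $\sqrt{nK}$ by $\sqrt{dK}$.

{\small
\begin{thebibliography}{99}
\bibitem{Katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 18(221), 2018.
\bibitem{ALO} Z. Allen-Zhu, Y. T. Lee, and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In \emph{SODA}, 2016.
\bibitem{AK} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{J. ACM}, 63(2), 2016.
\bibitem{BLSS} J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020.
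\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In \emph{SODA}, 2024. arXiv:2311.10886.
\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. In \emph{NeurIPS}, 2019.
\bibitem{Cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.
\bibitem{DSP} L. Dai, M. Soltanalian, and K. Pelckmans. On the randomized Kaczmarz algorithm. \emph{IEEE Signal Process. Lett.}, 21(3), 2014.
\bibitem{GMMN} R. Gower, D. Molitor, J. Moorman, and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.
\bibitem{GR} R. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36(4), 2015.
\bibitem{JLMSST} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. In \emph{NeurIPS}, 2023. arXiv:2310.18265.
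\bibitem{KHR} D. Kovalev, S. Horv\'ath, and P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}, 2020.
\bibitem{NSW} D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In \emph{NIPS}, 2014.
\bibitem{NN} J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In \emph{FOCS}, 2013.
\bibitem{NRT} A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86, 1999.
\bibitem{Nesterov} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9, 1998.
\bibitem{Nutini15} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In \emph{ICML}, 2015.
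\bibitem{Nutini16} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.
\bibitem{Pukelsheim} F. Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.
\bibitem{Steinerberger} S. Steinerberger. A weighted randomized Kaczmarz method for solving linear systems. \emph{Math. Comp.}, 90, 2021.
\bibitem{SRJ} S. U. Stich, A. Raj, and M. Jaggi. Safe adaptive importance sampling. In \emph{NIPS}, 2017. arXiv:1711.02637.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{ZZ} P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In \emph{ICML}, 2015.
\end{thebibliography}}

\appendix
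\begin{center}{\LARGE Appendix}\end{center}

\section{The Gain from Adaptivity}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The upper bound follows from~\eqref{eq:fixed}. For the lower bound we first find $e\ne0$ with
\begin{equation}\label{eq:hard}
\norm{e}^2\ge\frac K\Lambda\norm{Ae}_\infty^2 .
\end{equation}
Program~\eqref{eq:K} is strictly feasible. By duality there is $X\succeq0$ with $\Tr X=K$ and $a_i^\top Xa_i\le1$ for all $i$. For $e\sim N(0,X)$ we have $\E\norm{e}^2=K$ and
\[
\E\norm{Ae}_\infty^2\le\int_0^\infty\min\{1,2n\exp(-y/2)\}\,dy=2\ln(2n)+2 .
\]
So some realization satisfies~\eqref{eq:hard}. This is the Gaussian form of the argument in~\cite{NRT}.

For $n=d$ we use Nesterov's theorem~\cite{Nesterov}: if $B,\Gamma\succeq0$ and $\Gamma_{ii}\le1$ for all $i$, then $y^\top By\ge\frac2\pi\Tr[B\Gamma]$ for some $y\in\{\pm1\}^n$. Take $B=(AA^\top)^{-1}$ and $\Gamma=AXA^\top$, so that $\Tr[B\Gamma]=K$. Then $e=A^{-1}y$ satisfies~\eqref{eq:hard}.

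Scale $e$ to unit norm and start from $e_0=e$. Condition~\eqref{eq:adm} gives $\E\norm{e_{t+1}}^2\le\E\norm{e_t}^2-\E\eta_t^2$. With $z:=(\E\norm{e_T}^2)^{1/2}$, it follows that $\sum_{t<T}\E\eta_t^2\le1-z^2$. Hence
\[
1-z\le\E\ip{e,e-e_T}=\E\sum_{t<T}\eta_t\,a_{i_t}^\top e\le\sqrt{\Lambda/K}\,\sqrt{T(1-z^2)} .
\]
For $z\le1/2$ this yields $T\ge\frac K\Lambda\cdot\frac{1-z}{1+z}\ge\frac K{3\Lambda}$.
\end{proof}

\section{Computing the Sampling}

We repeatedly use the Gibbs identity. If $q\in\Delta^n$ satisfies $q_i\propto e^{s_i/\theta}$, then for every $p\in\Delta^n$,
\begin{equation}\label{eq:gibbs}
\theta\ln\Big(\frac1n\sum_ie^{s_i/\theta}\Big)=\ip{p,s}-\theta\KL(p\,\|\,\unif)+\theta\KL(p\,\|\,q).
\end{equation}

\subsection{The sketched problem}\label{app:sketch}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $M:=M(v+cp^\circ)$, $Z^\circ:=MP^{1/2}$ and $s_i^\circ:=\frac c2\norm{Z^{\circ\top}a_i}^2$. None of these depends on $G$. The entropy term forces $p^\circ$ to be positive. The $i$-th partial derivative of $p\mapsto\phi(v+cp)$ at $p^\circ$ is $-2s_i^\circ$. So the optimality condition of~\eqref{eq:reg} is $p_i^\circ\propto e^{s_i^\circ/\theta}$.

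Since $H(cp^\circ)\preceq M^{-1}-I$, we have
\[
\ip{p^\circ,s^\circ}=\tfrac12\ip{Z^\circ,H(cp^\circ)Z^\circ}\le\tfrac12\Tr[P(M-M^2)]\le\tfrac18 .
\]
By~\eqref{eq:gibbs} with $p=q=p^\circ$, it follows that $\max_is_i^\circ\le\frac18+\theta\ln n\le\frac14$.

Let $\tilde Z:=MC=Z^\circ G/\norm{P^{1/2}G}$. Apply~\eqref{eq:jl} with accuracy $\gamma/3$ to $P^{1/2}$ and to the $n$ rows $a_i^\top Z^\circ$. With probability at least $1-\delta$, each number $\frac c2\norm{\tilde Z^\top a_i}^2$ lies between $(1-\gamma)s_i^\circ$ and $(1+\gamma)s_i^\circ\le\frac12$. On this event every vector $\sqrt c\,\tilde Z^\top a_i$ is in the quadratic region of $h$, and $|s_i(\tilde Z)-s_i^\circ|\le\gamma/4$. Consequently
\[
\theta\KL(p^\circ\,\|\,p(\tilde Z))\le\gamma/2 .
\]
Now freeze the weights at $p^\circ$ and consider the convex function
\[
\Psi^\circ(Z):=\tfrac12\ip{Z,(I+H(v))Z}-\ip{C,Z}+\ip{p^\circ,s(Z)}-\theta\KL(p^\circ\,\|\,\unif).
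\]
Its gradient at $\tilde Z$ is $M^{-1}\tilde Z-C=0$, so $\tilde Z$ minimizes it. By~\eqref{eq:gibbs}, $\Psi(Z)-\Psi^\circ(Z)=\theta\KL(p^\circ\,\|\,p(Z))$ for all $Z$. Thus every $\gamma$-minimizer $Z$ of $\Psi$ satisfies
\[
\theta\KL(p^\circ\,\|\,p(Z))\le\Psi(\tilde Z)+\gamma-\Psi^\circ(\tilde Z)\le2\gamma .
\]
Pinsker's inequality gives $\norm{p(Z)-p^\circ}_1\le\sqrt{4\gamma/\theta}=\eps$.
\end{proof}

\subsection{Linear algebra with known weights}\label{app:linalg}

\paragraph{Products with $M(w)$.} The vector $M(w)y$ minimizes $\frac12\sum_iw_i(a_i^\top x)^2+\frac12\norm{x}^2-y^\top x$. This is a sum of $n$ convex terms with smoothness constants at most $w_i$ and a simple $1$-strongly convex term. For such problems, Katyusha with nonuniform sampling~\cite{Katyusha} reduces the expected gap by a factor $\chi$ in $O((n+\sqrt{n\norm{w}_1})\log(2/\chi))$ component steps, here of cost $\tO(d)$ each. The gap at $0$ is at most $\frac12\norm{y}^2$. By strong convexity and Markov's inequality, we obtain $x$ with $\norm{x-M(w)y}\le\chi\norm{y}$, with probability $1-\delta$, in time
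\[
\tO\big(d\,(n+\sqrt{n\norm{w}_1})\log(2/\chi)\big).
\]
In Algorithm~\ref{alg:main} all weight vectors satisfy $\norm{w}_1\le2k$.

\paragraph{The matrix $C$.} We have $C=e^\Sigma G/\norm{e^\Sigma G}$, where $\Sigma=\frac\eps2\sum_{l<j}M(w^l)$. Here $0\preceq\Sigma\preceq NI$, so $\norm{e^\Sigma G}\ge\norm{G}$. Truncating the Taylor series at degree $O(N+\log(1/\gamma))$ causes an error of at most $\gamma\norm{G}/100$. Suppose that each product $\Sigma y$ is computed with error at most $\chi\norm{y}$. By induction, the error in $\Sigma^qG$ is at most $((N+\chi)^q-N^q)\norm{G}$. The resulting error in the series is at most $e^N(e^\chi-1)\norm{G}$.

Take $\chi=\gamma e^{-N}/100$, so that $\log(1/\chi)=\tO(1)$. After normalization we obtain $\tilde C$ with $\norm{\tilde C}=1$ and $\norm{\tilde C-C}\le\gamma/12$.

In line~\ref{line:solve} we compute a $\gamma/2$-minimizer for $\tilde C$. Both versions of $\Psi$ vanish at $0$ and are at least $\frac12\norm{Z}^2-\norm{Z}$. So their minimizers and the computed point have norm at most $3$. On this ball the two versions differ by at most $\gamma/4$. The computed point is therefore a $\gamma$-minimizer for $C$.

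\paragraph{The test.} Choose $q=O(\log(2d))$ with $(7/6)^q\ge16\sqrt d$, and draw a fresh Gaussian $G$ with $\tO(1)$ columns. By~\eqref{eq:jl}, with the required probability $\norm{G}\le2\sqrt d$ and $\norm{M(w)^qG}$ is within a factor $2$ of $\norm{M(w)^q}$. Then $\norm{M(w)^qG}\le0.7^q/8$ if $\lmax(M(w))\le0.6$, and $\norm{M(w)^qG}\ge0.7^q/2$ if $\lmax(M(w))>0.7$. We compute this norm with additive error $0.7^q/10$ and compare it with $0.7^q/4$.

\section{Analysis of the Damped Method}\label{app:inner}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $p=p(Y)$ and $q=p(X)$. Each $s_i$ is convex and $c$-smooth, and $\norm{g_i}\le\sqrt c$. We have
\[
\nabla\Psi(Y)-\nabla\Psi(X)=(Y-X)+H(v)(Y-X)+\sum_ip_i\big(g_i(Y)-g_i(X)\big)+\sum_i(p_i-q_i)g_i(X).
\]
The first three terms of~\eqref{eq:xi} are unbiased for the first three terms here. For the fourth, note that
\[
\omega_{ij}=\frac{p_iq_j-q_ip_j}{p_iq_j+q_ip_j},
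\]
and that $\omega_{ij}(g_i(X)-g_j(X))$ is symmetric in $i$ and $j$. Its expectation is therefore
\[
\tfrac12\sum_{i,j}(p_iq_j-q_ip_j)\big(g_i(X)-g_j(X)\big)=\sum_i(p_i-q_i)g_i(X).
\]
Let $z=\sum_i\sqrt{p_iq_i}$. The same symmetrization, followed by Jensen's inequality in the last step, gives
\[
\E\,\omega_{ij}^2=\tfrac12\sum_{i,j}\frac{(p_iq_j-q_ip_j)^2}{p_iq_j+q_ip_j}\le\sum_{i,j}\big(\sqrt{p_iq_j}-\sqrt{q_ip_j}\big)^2=2(1-z^2)\le-4\ln z\le2\KL(p\,\|\,q).
\]
Applying~\eqref{eq:gibbs} with the distribution $p$ at both $X$ and $Y$ shows that $D(X,Y)=D_1+D_2+D_3+D_4$, where
\begin{align*}
D_1&=\tfrac12\norm{X-Y}^2, & D_2&=\tfrac12\ip{X-Y,H(v)(X-Y)},\\
D_3&=\sum_ip_i\big(s_i(X)-s_i(Y)-\ip{g_i(Y),X-Y}\big), & D_4&=\theta\KL(p\,\|\,q).
\end{align*}
The four terms of~\eqref{eq:xi} have second moments at most $2D_1$, $2\norm{v}_1D_2$, $2cD_3$ and $8cD_4/\theta$. The third bound is the usual inequality for $c$-smooth convex functions. Every coefficient is at most $8W/\theta$, and summing four terms costs another factor $4$.
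\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Let $U$ minimize $\Psi$. Put $\psi:=\Psi-\Psi(U)$ and $Q(Z):=\frac\beta{2n}\norm{AZ}^2$. The parameters satisfy $\tau^2L=\sigma\le1/2$, $\tau\le1/(5n)$ and $4\tau\beta\le1$.

\emph{The minimizer.} The first two terms of~\eqref{eq:psi} sum to at least $-\frac12$, the last term is nonnegative, and $\Psi(0)=0$. Hence $\frac12\norm{U}^2\le\psi(0)\le\frac12$ by strong convexity, and the last term is at most $\frac12$ at $U$. This gives $s_i(U)\le\frac12+\theta\ln n$, so $\sqrt c\,\norm{U^\top a_i}\le2$ for all $i$. Therefore $Q(U)\le2\beta/c\le2\gamma$.

\emph{One step.} Condition on the first $t-1$ iterations, which determine $Z_t$ and $Y_t$. Let $g=\nabla\Psi(Y_t)$ and $D_t=D(X_{t-1},Y_t)$. Evaluating the tangent plane of $\Psi$ at $Y_t$ on the convex combination that defines $Y_t$ gives
\begin{equation}\label{eq:one}
\psi(Y_t)\le(1-\tau-\sigma)\psi(Y_{t-1})+\sigma\psi(X_{t-1})-\sigma D_t+\tau\ip{g,Z_t-U}.
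\end{equation}
The update of $X_t$ gives
\begin{equation}\label{eq:two}
\E\,\psi(X_t)=(1-\sigma-\tfrac\tau2)\psi(X_{t-1})+(\sigma+\tfrac\tau2)\psi(Y_{t-1}).
\end{equation}
Expanding $\hat Z_{t-1}=Z_t+\tau\nabla\Psi(X_{t-1})$ yields
\[
\tfrac12\norm{Z_t-U}^2\le\tfrac12\norm{\hat Z_{t-1}-U}^2-\tau\ip{\nabla\Psi(X_{t-1}),Z_t-U}.
\]
Moreover, $\E\zeta_t=\nabla Q(Z_t)$ and $\E\norm{\zeta_t}^2\le2\beta Q(Z_t)$. By Lemma~\ref{lem:est} and convexity of $Q$,
\begin{align}
\tfrac12\E\norm{\hat Z_t-U}^2&\le\tfrac12\norm{\hat Z_{t-1}-U}^2-\tau\ip{g+\nabla Q(Z_t),Z_t-U}+\tau^2\big(LD_t+2\beta Q(Z_t)\big)\notag\\
&\le\tfrac12\norm{\hat Z_{t-1}-U}^2-\tau\ip{g,Z_t-U}+\sigma D_t-\tfrac\tau2Q(Z_t)+2\tau\gamma .\label{eq:three}
\end{align}
Let $\mathcal E_t:=\psi(Y_t)+\psi(X_t)+\frac12\norm{\hat Z_t-U}^2$, so that $\mathcal E_0\le\frac32$. Adding~\eqref{eq:one}--\eqref{eq:three} gives
\[
\E\,\mathcal E_t\le\mathcal E_{t-1}-\tfrac\tau2\big(\psi(Y_{t-1})+\psi(X_{t-1})+Q(Z_t)\big)+2\tau\gamma .
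\]
Summing over $t$, we obtain
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\E\big[\psi(Y_{t-1})+Q(Z_t)\big]\le\frac3{\tau T}+4\gamma\le7\gamma .
\end{equation}
The first claim follows by convexity.

\emph{The path length.} Write $|Y|:=\norm{AY}$. The definition of $Y_t$ gives
\[
|Y_t-Y_{t-1}|\le\sigma|Y_{t-1}-X_{t-1}|+\tau|Z_t-Y_{t-1}|.
\]
Since $\sigma\le1-\sigma$, both possible values of $X_t$ satisfy
\[
|Y_t-X_t|\le(1-\sigma)|Y_{t-1}-X_{t-1}|+\tau|Z_t-Y_{t-1}|.
\]
Summing the second inequality gives $\sigma\sum_t|Y_{t-1}-X_{t-1}|\le\tau\sum_t|Z_t-Y_{t-1}|$. Therefore
\[
\sum_t|Y_t-Y_{t-1}|\le2\tau\sum_t\big(|Z_t|+|Y_{t-1}|\big).
\]
Next, $y_t:=\E|Y_t|+\E|X_t|$ satisfies $y_0=0$ and $y_t\le(1-\frac\tau2)y_{t-1}+\tau\E|Z_t|$. Hence $\sum_t\E|Y_{t-1}|\le2\sum_t\E|Z_t|$. Finally, $|Z|^2=2nQ(Z)/\beta$, so Cauchy--Schwarz and~\eqref{eq:avg} give
\[
\E\sum_{t=1}^T|Y_t-Y_{t-1}|\le6\tau\sum_{t=1}^T\E|Z_t|\le6\tau T\sqrt{\frac{14n\gamma}\beta}\le\frac{12}\gamma\sqrt{\frac{14n}{\min\{c,n\}}}.\qedhere
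\]
\end{proof}

\end{document}
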